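# Swap Local Search from a random start for the Maximum Coverage Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Maximum Weighted Coverage problem (MCP), Swap Local Search has locality gap 1/2. We ask what it guarantees on a worst-case instance when the initial solution is uniformly random. The answer depends on the improvement rule. Suppose the opened bases are moved in turn, in the order in which they were drawn, to their best locations. We prove that the worst-case expected ratio then tends to
$$1-\max_{0<\lambda\le 1}e^{-\lambda}\lambda^{(1-\lambda)/(1+\lambda)}=0.5149\ldots$$
as the number of opened bases grows, for every fixed swap size. The matching instances have polynomial size and withstand exponentially many restarts. Always taking the best single swap also beats 1/2, but its worst-case ratio is at most 0.508. For general non-decreasing submodular functions, no rule with a fixed swap size beats 1/2 from a random start.

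*Keywords:* Maximum Weighted Coverage problem, Swap Local Search, Random start, Improvement rule, Locality gap

## 1. Introduction

An instance of the Maximum Weighted Coverage problem (MCP) consists of a set $\mathcal I$ of $n$ bases, a set $\mathcal J$ of demand points with weights $d_j\ge0$, and an integer $p\le n$. Every base covers a subset of $\mathcal J$. Writing $\theta(S)$ for the total weight covered by $S\subseteq\mathcal I$, the problem is to find
$$\theta^*=\max\{\theta(S): S\subseteq\mathcal I,\ |S|=p\}.$$
In location theory the model goes back to Church and ReVelle [4]. Greedy Search achieves the ratio $1-e^{-1}$ [12], and no polynomial-time method achieves a larger constant unless $P=NP$ [5].

Kerkkamp and Aardal [9] report that Swap Local Search outperforms Greedy Search in experiments, and they determine how bad its local maxima can be. In their worst-case instance the search is placed in a bad local maximum from the outset. Local search is often started at random, however, and restarted many times. Can an instance make the search *find* such a local maximum?

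### 1.1. Swap Local Search performance guarantees

A $\rho$-Swap closes at most $\rho$ opened bases and opens equally many others. Swap Local Search performs $\rho$-Swaps that strictly increase the coverage until none is left. We denote the value of the resulting $\rho$-Swap local maximum by $\theta^L$.

**Theorem 1** (Kerkkamp, Aardal [9]). *Let $p>\rho$. Every $\rho$-Swap local maximum of an MCP instance satisfies $\theta^L\ge\frac{p}{2p-\rho}\theta^*$, and this bound is tight.*

When $\rho$ divides $p$, Nemhauser, Wolsey and Fisher [12] had obtained the same tight bound for all non-decreasing submodular functions that vanish on the empty set. For fixed $\rho$, the locality gap is therefore 1/2 in both settings.

Better guarantees are known when the search uses a modified objective [7], and for certain geometric instances [3]. Mirrokni and Vetta [11] analyse one round of best responses in games with submodular welfare, starting from an empty or an arbitrary state. We borrow their idea of studying a single round. Random *instances* of the MCP have been studied for Greedy Search [1]. A random *arrival order* lifts the greedy ratio slightly above 1/2 in submodular welfare maximisation [10, 2]. We know of no earlier worst-case analysis of Swap Local Search for the MCP that exploits a random *initial solution*.

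### 1.2. Contribution

A *random start* is a uniformly random sequence $(b_1,\dots,b_p)$ of distinct bases. We say that $b_i$ occupies position $i$. We consider three improvement rules, with ties broken arbitrarily.

- The **Cyclic rule** divides the positions into consecutive blocks of size $\rho$, of which the last may be shorter. It visits the blocks in order. At a visit, it replaces the bases in the block by a best possible set of the same size, keeping the other positions fixed. If no improvement is possible, the bases stay. After this first pass it may continue with improving $\rho$-Swaps in any manner, for instance by further passes.
- The **Steepest rule** always performs a 1-Swap with the largest improvement.
- The **Random rule** always performs a uniformly random improving 1-Swap.

Our main result gives the exact asymptotic ratio of the Cyclic rule. Define
$$\beta=\max_{0<\lambda\le1}e^{-\lambda}\lambda^{(1-\lambda)/(1+\lambda)}=0.4850\ldots,\qquad \alpha^*=1-\beta=0.5149\ldots$$

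**Theorem 2.** *Fix $\rho\ge1$ and apply the Cyclic rule from a random start.*

*(a) Every MCP instance satisfies $\mathbb E[\theta^L]\ge(\alpha^*-O(p^{-1/2}))\,\theta^*$, where the implied constant depends only on $\rho$.*

*(b) For every $\epsilon>0$ and all sufficiently large $p$, there is an MCP instance on which $\theta^L\le(\alpha^*+\epsilon)\theta^*$ with probability at least $1-2^{-p}$. It has $O_\epsilon(p)$ bases and $O_\epsilon(p^2)$ demand points of equal weight.*

The Steepest rule inspects more swaps per move, yet its worst case is strictly worse.

**Theorem 3.** *Apply the Steepest rule from a random start.*

*(a) There is an absolute constant $c>0$ such that every MCP instance satisfies $\mathbb E[\theta^L]\ge(\frac12+c)\theta^*$.*

*(b) For all sufficiently large $p$, there is an MCP instance with $\mathbb E[\theta^L]\le0.508\,\theta^*$.*

The improvement over 1/2 needs both a suitable rule and the coverage structure.

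**Proposition 4.** *Let $\epsilon>0$, and use a random start.*

*(a) For every $p\ge2$ there is an MCP instance on which the Random rule ends with $\theta^L=\frac p{2p-1}\theta^*$ with probability at least $1-\epsilon$.*

*(b) For all $p>\rho$ there is a non-decreasing submodular function for which, with probability at least $1-\epsilon$, the start is already a $\rho$-Swap local maximum of value $\frac p{2p-\rho}$ times the optimum.*

Two consequences deserve mention. First, a random start reveals a difference between coverage and general submodular functions that the locality gap does not show. The reason is that randomly chosen bases with substantial coverage must overlap, unless many of them are optimal. Filmus, Schwartz and Smal [6] separate the two classes in a different sense, by their best achievable approximation ratios when $p$ is a fixed fraction of $n$.

Second, restarts do not close the gap to Greedy Search. On the instances of Theorem 2(b), the best of $2^{p/2}$ independent runs is still at most $(\alpha^*+\epsilon)\theta^*$ with high probability.

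Section 2 proves Theorem 2. The other results are proved in Section 3 and the Appendix.

## 2. The ratio of the Cyclic rule

The proof of Theorem 2 has four ingredients:

1. a saddle point that identifies the worst coverage frequency of a demand point,
2. a recursion for the first pass,
3. a condition under which the search is trapped,
4. an instance that follows the recursion into such a trap.

Throughout, we scale the weights so that $\theta^*=1$ and fix an optimal set $\mathcal I^*$ of $p$ bases. Let $\mathcal J^*$ be the set of points it covers. We write $\theta(A\mid B)=\theta(A\cup B)-\theta(B)$, which is non-increasing in $B$. The weight of the points in $\mathcal J^*$ not covered by $S$ is denoted by $U(S)$, so $U(S)\ge1-\theta(S)$.

When the first pass has treated positions $1,\dots,i$, the solution is $G_i\cup D_i$. Here $G_i$ holds the bases now in these positions, and $D_i=\{b_{i+1},\dots,b_p\}$. We put $h_i=\theta(G_i\mid D_i)$.

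We use Hoeffding's inequality [8] in the following form. A sum of $m$ values in $[0,1]$, independent or sampled without replacement, exceeds its mean by $x$ or more with probability at most $e^{-2x^2/m}$. The same holds for deviations below the mean.

### 2.1. Step 1: find a saddle point

For $\lambda\ge0$, define
$$\psi(\lambda,t)=e^{-\lambda(1-t)}-\int_0^te^{s-t}e^{-\lambda(1-s)}\,ds=\frac{\lambda e^{-\lambda(1-t)}+e^{-\lambda-t}}{1+\lambda}.\tag{1}$$
Here $\lambda$ will be the expected number of initial bases covering a point, and $t$ will measure progress through the first pass. Note that
$$\psi(\lambda,0)=e^{-\lambda},\qquad \partial_t\psi(\lambda,t)=\lambda e^{-\lambda(1-t)}-\psi(\lambda,t).\tag{2}$$

**Lemma 5.** *There are $\lambda^*=0.555\ldots$ and $t^*=0.75\ldots$ such that*

*(i) $\psi(\lambda^*,\cdot)$ decreases on $[0,t^*]$, and $\psi(\lambda^*,t^*)=\lambda^*e^{-\lambda^*(1-t^*)}=\beta$;*

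*(ii) $\psi(\lambda,t^*)\le\beta$ for all $\lambda\ge0$.*

**Proof.** For $0<\lambda\le1$, the function $\psi(\lambda,\cdot)$ is strictly convex on $\mathbb R$. It is minimised at $t(\lambda)=-2\ln\lambda/(1+\lambda)$, with value $g(\lambda)=e^{-\lambda}\lambda^{(1-\lambda)/(1+\lambda)}$. The derivative
$$(\ln g)'(\lambda)=-1+\frac{1-\lambda}{\lambda(1+\lambda)}-\frac{2\ln\lambda}{(1+\lambda)^2}$$
is strictly decreasing on $(0,1]$ and changes sign between $0.555$ and $0.556$. Let $\lambda^*$ be its zero and put $t^*=t(\lambda^*)$. Together with (2), this gives (i). Since $g'(\lambda^*)=0$ and $\partial_t\psi(\lambda^*,t^*)=0$, we also have $\partial_\lambda\psi(\lambda^*,t^*)=0$.

For (ii), put $\sigma=1-t^*\in(0,1)$ and consider, on the whole real line,
$$\Phi(\lambda)=\lambda e^{-\sigma\lambda}+e^{-\lambda-t^*}-\beta(1+\lambda).$$
For $\lambda\ge0$ this equals $(1+\lambda)(\psi(\lambda,t^*)-\beta)$. We count zeros with multiplicity. The function
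$$e^{\sigma\lambda}\Phi''(\lambda)=\sigma^2\lambda-2\sigma+e^{-t^*(1+\lambda)}$$
has positive second derivative, so it has at most two zeros. By Rolle's theorem, $\Phi$ has at most four.

As $\Phi(-\infty)=+\infty$ and $\Phi(+\infty)=-\infty$, the number of zeros is odd, and hence at most three. Now $\Phi(-1)=0$ and $\Phi(\lambda^*)=\Phi'(\lambda^*)=0$. Thus $\Phi$ changes sign only at $-1$, and $\Phi\le0$ on $[0,\infty)$. □

### 2.2. Step 2: follow the first pass

The next lemma adapts the usual greedy recursion [12] to a solution from which the initial bases are being removed. Let $N_i=|\mathcal I^*\setminus D_i|$, and note that $N_i\ge i$.

**Lemma 6.** *For every start and every positive multiple $i\le p$ of $\rho$,*
$$h_i\ge h_{i-\rho}+\frac{\rho}{N_i}\bigl(U(D_i)-h_{i-\rho}\bigr).$$

**Proof.** The bases outside the visited block form the set $R=G_{i-\rho}\cup D_i$. Put $\tilde h=\theta(G_{i-\rho}\mid D_i)$. Then $\tilde h\ge h_{i-\rho}$ and $U(R)\ge U(D_i)-\tilde h$.

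A uniformly random $\rho$-subset of $\mathcal I^*\setminus D_i$ covers each point counted in $U(R)$ with probability at least $\rho/N_i$. Members that already lie in $R$ add nothing and can be replaced by other bases. The best block therefore adds at least $\rho U(R)/N_i$ to $R$, so
$$h_i\ge\tilde h+\frac\rho{N_i}\bigl(U(D_i)-\tilde h\bigr).$$
Since $N_i\ge\rho$, the right-hand side is non-decreasing in $\tilde h$. □

When $n$ is comparable to $p$, sampling without replacement changes both $N_i$ and $U(D_i)$ considerably. A single change of time accounts for both effects.

**Lemma 7.** *The expected coverage after the first pass is at least $\alpha^*-O(p^{-1/2})$.*

**Proof.** We may assume that $p$ is large. The start covers each point of $\mathcal J^*$ with probability at least $p/n$, so we may also assume that $p/n<3/5$. Define
$$\kappa_i=\frac1{\mathbb E[N_i]}=\frac{n}{p(n-p+i)}\in\Bigl[\frac1p,\frac5{2p}\Bigr],\qquad t_i=1-\sum_{l=i+1}^p\kappa_l.$$
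Then $t_0\le0$ and $t_p=1$. Let $k$ be the largest multiple of $\rho$ with $t_k\le t^*$, so that $t_k=t^*-O(1/p)$. Below, $i\le k$.

Suppose that point $j$ is covered by $m_j$ of the $n$ bases, and put $\lambda_j=m_jp/n$. Drawing $b_p,b_{p-1},\dots$ in this order shows that $D_i$ misses $j$ with probability
$$\prod_{l=i+1}^p(1-\lambda_j\kappa_l)_+ ,$$
where $x_+=\max\{x,0\}$. Replace the factors by $e^{-\lambda_j\kappa_l}$ one at a time. Since $0\le e^{-x}-(1-x)_+\le x^2/2$ for $x\ge0$, and $1-t_i-\kappa_l\ge1/5$, the total error is $O(\lambda_j^2e^{-\lambda_j/5}/p)$. This is $O(1/p)$ uniformly in $\lambda_j$. Hence
$$\mathbb E[U(D_i)]=Q(t_i)+O(1/p),\qquad\text{where } Q(t)=\sum_{j\in\mathcal J^*}d_je^{-\lambda_j(1-t)}.$$
For $t\le t^*$ we have $0\le Q\le1$ and $0\le Q'\le2$.

For $i\ge1$, the variable $N_i$ is at least 1 and has variance at most $p$. By Hoeffding's inequality it is below $p/5$ with exponentially small probability. Consequently $\mathbb E|1/N_i-\kappa_i|=O(p^{-3/2})$. We also have $|U(D_i)-h_{i-\rho}|\le1$ and
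$$\Delta_i:=t_i-t_{i-\rho}=\rho\kappa_i+O(p^{-2}).$$
Taking expectations in Lemma 6 gives
$$\mathbb E[h_i]\ge(1-\Delta_i)\,\mathbb E[h_{i-\rho}]+\Delta_iQ(t_i)-O(p^{-3/2}).\tag{3}$$

The function $y(t)=\int_{t_0}^te^{s-t}Q(s)\,ds$ solves $y'=Q-y$ and has uniformly bounded second derivative on $[t_0,t^*]$. The values $y(t_i)$ thus satisfy recursion (3) with equality, up to an error $O(p^{-2})$. As $h_0=y(t_0)=0$ and $0\le\Delta_i\le1$, induction yields
$$\mathbb E[h_k]\ge y(t_k)-O(p^{-1/2})\ge\int_0^{t^*}e^{s-t^*}Q(s)\,ds-O(p^{-1/2}).$$
The last step uses $t_0\le0$.

Finally, $\theta(G_k\cup D_k)\ge1-U(D_k)+h_k$. By (1) and Lemma 5(ii),
$$1-\mathbb E[\theta(G_k\cup D_k)]\le\sum_{j\in\mathcal J^*}d_j\,\psi(\lambda_j,t^*)+O(p^{-1/2})\le\beta+O(p^{-1/2}).$$
The remaining visits do not decrease the coverage. □

### 2.3. Step 3: build a trap

Our MCP instances generalise the product structure of the worst-case instance in [9]. Take a *core* instance with total demand 1 and coverage function $\theta_0$. Its *extension* is obtained by splitting every demand point into $p$ copies of equal weight. A core base covers all copies of its original points. We add $p$ bases, of which the $l$-th covers the $l$-th copy of every point.

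The added bases cover everything, and we take them as $\mathcal I^*$. If $S$ contains $zp$ of them, then
$$\theta(S)=z+(1-z)\,\theta_0(S\setminus\mathcal I^*).\tag{4}$$

**Lemma 8.** *Let $0<\mu\le\frac12$ and $\eta=F+\mu-1>0$. Suppose that every set $A$ of at most $p$ core bases satisfies*
$$\theta_0(A)\le F-\mu\,(1-|A|/p).\tag{5}$$
*Let $\rho\le\eta p/2$. If the search reaches a solution with $z\le\eta/2$ and coverage greater than $F-\eta^2/4$, then no sequence of improving $\rho$-Swaps raises the coverage above $F$.*

**Proof.** By (4) and (5), a solution with $z\le\eta$ has coverage at most
$$z+(1-z)(F-\mu z)=F-z(\eta-\mu z)\le F-\eta z/2.$$
After one improving swap we have $z\le\eta$, so the coverage is at most $F$. It still exceeds $F-\eta^2/4$, which forces $z<\eta/2$. The claim follows by induction. □

### 2.4. Step 4: construct the instance

The core has two kinds of bases. *Decoys* are so numerous that they make up almost the whole start. *Tiles* fit into the holes that the decoys leave, and during the first pass they are slightly more attractive than the optimal bases.

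Assume $\epsilon\le1/100$ and put $\delta=\epsilon^2/200$. Choose integers
$$K\ge2\cdot4^{1/\delta},\qquad r\ge(K+3)/\delta^3,\qquad M=4^r+1,$$
and let $p\ge\rho/\delta$. Define
$$u(t)=e^{-\lambda^*(1-t)},\qquad v(t)=\psi(\lambda^*,t),\qquad\gamma(t)=v(t)+\epsilon.$$
On $[0,t^*]$ these functions are 1-Lipschitz, $u$ increases, and $\gamma>\beta$ decreases. By (2),
$$v(t)+\int_0^tv(s)\,ds=u(t).\tag{6}$$
In particular $v\le u$. Since $u(0)>0.57$, it follows that on $[0,t^*]$
$$\gamma/u\le1.02,\qquad \gamma/u-\gamma\le1.02\cdot0.43<\beta.\tag{7}$$

The core has $rp$ points of weight $1/(rp)$. For each integer $1\le s\le t^*p$, reserve a *slice* $T_s$ of $\lfloor r\gamma(s/p)/u(s/p)\rfloor\le2r$ points. By (7), the slices can be chosen disjoint. Every subset of $T_s$ with $\lfloor r\gamma(s/p)\rfloor$ points is a tile. There are at most $4^rp$ tiles.

Next we choose $Kp$ subsets of the core points, called *patterns*. For each pattern we create $M$ identical bases that cover it. These are the decoys.

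**Lemma 9.** *The patterns can be chosen so that every subfamily $\mathcal P$ of them has the following properties, where $q=e^{-\lambda^*|\mathcal P|/p}$.*

*(P1) The fraction of core points missed by $\mathcal P$ differs from $q$ by at most $\delta$.*

*(P2) Call a slice $T_s$ deficient if $\mathcal P$ misses fewer than $q|T_s|-\delta r$ of its points. Then fewer than $\delta p$ slices are deficient.*

**Proof.** Put each point in each pattern independently with probability $1-e^{-\lambda^*/p}$. A fixed subfamily misses the points independently, each with probability $q$. By Hoeffding's inequality, (P1) fails with probability at most $2e^{-2\delta^2rp}$.

The slices are deficient independently, each with probability at most $e^{-\delta^2r}$. So (P2) fails with probability at most $2^pe^{-\delta^3rp}$. By the choice of $r$, the sum of these bounds over all $2^{Kp}$ subfamilies is less than 1. □

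Fix such patterns and take the extension of this core. It has $O_\epsilon(p)$ bases and $rp^2$ points of equal weight.

**Lemma 10.** *The core satisfies (5) with $\mu=\beta$ and $F=\alpha^*+\epsilon t^*+\delta$.*

**Proof.** Let $A$ consist of $xp$ decoys and $a$ tiles. By Lemma 5(i), the concave function $1-e^{-\lambda^*x}$ has slope $\beta$ at $x=1-t^*$. By (P1), the decoys therefore cover weight at most
$$1-u(t^*)+\beta(x-1+t^*)+\delta.$$

Any $m$ tiles of slice $T_s$ cover weight at most $(\gamma(s/p)-\beta+m\beta)/p$. This is clear for $m\le1$, and for $m\ge2$ it follows from (7). By (6), all tiles of $A$ together cover at most
$$\int_0^{t^*}(\gamma(s)-\beta)\,ds+\frac{\beta a}p=u(t^*)-\beta+\epsilon t^*-\beta t^*+\frac{\beta a}p.$$
The two bounds add up to $F-\beta(1-x-a/p)$. □

Call a draw $b_i$ *irregular* if it is not a decoy or if it repeats the pattern of an earlier draw. There are at most $Mp$ non-decoys, and at least $KMp$ bases are available at each draw. Given the earlier draws, $b_i$ is thus irregular with probability at most $2/K$.

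Call the start *regular* if fewer than $\delta p$ draws are irregular. Then
$$\Pr[\text{the start is not regular}]\le2^p(2/K)^{\delta p}\le2^{-p}.\tag{8}$$

**Lemma 11.** *Suppose the start is regular. Let $i=tp$ be a multiple of $\rho$ with $0\le t\le t^*-3\delta$. Then $G_i\cap\mathcal I^*=\emptyset$ and*
$$\theta(G_i\cup D_i)\ge1-v(t)+\epsilon t-14\delta.\tag{9}$$

**Proof.** We show by induction on $i$ that $G_i\cap\mathcal I^*=\emptyset$ and
$$h_i\ge\int_0^t(\gamma(s)-12\delta)\,ds.\tag{10}$$
Inequality (10) implies (9). Indeed, $D_i$ contains at least $(1-t-\delta)p$ different patterns, so $\theta(D_i)\ge1-u(t)-2\delta$ by (P1). Adding (10) and using (6) gives (9).

The case $i=0$ is trivial. For $i\ge\rho$, let $R=G_{i-\rho}\cup D_i$.

*Claim.* For every $R'\supseteq R$ with $|R'|<p$, some tile adds at least $(\gamma(t)-11\delta)/p$ to $\theta(R')$.

By induction and regularity, $R'$ contains at most $2\delta p$ optimal bases, and its number $a$ of tiles is at most $i+\delta p$. It contains at most $p-a$ patterns, so (P2) applies to them with $q\ge u(a/p)$. Hence there is a slice $T_s$ that is not deficient, contains no tile of $R'$, and satisfies
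$$s\le a+\delta p+1\le a+2\delta p\le i+3\delta p\le t^*p.$$
The number of its points missed by the core bases of $R'$ is at least
$$(u(s/p)-2\delta)|T_s|-\delta r\ge r(\gamma(s/p)-6\delta).$$
Some tile of $T_s$ thus covers at least $r(\gamma(s/p)-6\delta)\ge r(\gamma(t)-9\delta)$ such points. By (4), it adds at least $(1-2\delta)(\gamma(t)-9\delta)/p$. This proves the claim.

Applying the claim $\rho$ times shows that the best block adds at least $\rho(\gamma(t)-11\delta)/p$ to $R$. Since $\theta(G_{i-\rho}\mid D_i)\ge h_{i-\rho}$ and $\rho/p\le\delta$, we obtain (10), and hence (9).

It remains to exclude an optimal base $o$ from the block after the visit. Suppose there is one, and let $S=G_i\cup D_i$. This solution has $z\le2\delta$, so (4) and (9) give
$$p\,\theta(o\mid S\setminus\{o\})=1-\theta_0(S\setminus\mathcal I^*)\le1-\theta(S)+z\le v(t)+16\delta<\gamma(t)-11\delta.$$
By the claim with $R'=S\setminus\{o\}$, replacing $o$ by a tile gives a strictly better block. This contradicts the Cyclic rule. □

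### 2.5. Step 5: combining the results

**Proof of Theorem 2.** Part (a) follows from Lemma 7, because later swaps only increase the coverage.

For (b), take the instance of Step 4. By (8), the start is regular with probability at least $1-2^{-p}$. Assume that it is. Lemma 10 gives (5) with
$$\eta=\epsilon t^*+\delta\in(3\epsilon/4,\epsilon),\qquad F=\alpha^*+\eta.$$
Let $i$ be the largest multiple of $\rho$ with $i\le(t^*-3\delta)p$. Then $i/p\ge t^*-4\delta$. By Lemma 11, the solution $G_i\cup D_i$ has $z\le\delta\le\eta/2$ and coverage at least
$$F-20\delta=F-\epsilon^2/10>F-\eta^2/4.$$
Every later move is an improving $\rho$-Swap, and $\rho\le\delta p\le\eta p/2$. Lemma 8 yields $\theta^L\le F\le\alpha^*+\epsilon$. □

The proof describes a worst-case run. The start covers about 43% of the demand. During roughly the first three quarters of the pass, the search passes over the optimal bases in favour of slightly better ones, and the coverage rises to about 51.5%. From then on it is trapped, even against swaps of size $\delta p$.

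## 3. Other rules and submodular functions

For the Steepest rule we concentrate all overlap of the start in exact duplicates. The rule closes these first and reaches the trap after fewer than $p/4$ swaps. The replacements have geometrically decreasing weights, as in the classical tight examples for Greedy Search.

**Proof of Theorem 3(b).** Put
$$\mu=0.4927,\qquad\tau=1-\tfrac74(1-e^{-4/7})=0.23825\ldots,\qquad F=\mu(e^\tau-\tau)=0.50786\ldots$$
Then $\eta=F+\mu-1>0$. Every core base covers a single point. The core has:

- $\lfloor7p/4\rfloor$ *light* points of weight $\mu/p$, each with $p^2$ bases;
- for each integer $1\le s<\tau p$, a *heavy* point of weight $\mu e^{\tau-s/p}/p$ with one base;
- one point without a base, which brings the total demand to 1.

The last point exists because $\mu(\frac74+e^\tau-1)<0.995$. Condition (5) holds, since
$$\theta_0(A)\le\frac{\mu|A|}p+\mu\int_0^\tau(e^{\tau-s}-1)\,ds=F-\mu(1-|A|/p).$$

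Consider the extension as $p\to\infty$. With probability $1-O(1/p)$, the start can be coupled to agree with $p$ independent uniform draws from the light bases. By the standard concentration of the number of occupied bins, with probability $1-o(1)$ it consists of light bases that cover $(1-\tau+o(1))p$ different core points.

Suppose that the first $i$ swaps have replaced duplicate light bases by the $i$ heaviest bases. The uncovered demand is then
$$1-\mu(1-\tau)-\mu(e^\tau-e^{\tau-i/p})+o(1)=\mu e^{\tau-i/p}-\eta+o(1).$$
By (4), a swap that opens an optimal base gains at most $1/p$ times this amount. Replacing a duplicate by the next heavy base gains $\mu e^{\tau-(i+1)/p}/p$. For large $p$, this is strictly more than any other kind of swap gains.

The rule therefore continues in this way until the duplicates or the heavy bases run out, which takes $(\tau-o(1))p$ swaps. At that moment $z=0$ and the coverage is $F-o(1)$. Lemma 8 gives $\theta^L\le F$. Hence $\mathbb E[\theta^L]\le F+o(1)<0.508$. □

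The proof of Theorem 3(a) uses a different argument and is given in the Appendix.

**Proof of Proposition 4.** (a) Take a core with $p$ points of weight $1/(2p-1)$, each covered by $M$ bases that cover nothing else. One further point, without a base, carries the remaining demand. The extension is the instance of [9] with duplicated bases.

As $M\to\infty$, the start consists of core bases with probability tending to 1. While one of the $p$ points is uncovered, at least $M$ improving swaps replace a duplicate by a base for an uncovered point. All other improving swaps open an optimal base, and there are at most $p^2$ of those. So with probability tending to 1, the search covers all $p$ points in fewer than $p$ swaps without opening an optimal base.

The coverage is then $p/(2p-1)$. By (4), a swap that opens an optimal base gives exactly the same value. No swap between core bases improves either, so this is a local maximum.

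(b) Let $\mathcal I^*$ be a $p$-subset of a ground set of size $n$, and put $a=p/(2p-\rho)$. For a set $S$ with $|S\cap\mathcal I^*|=zp$ and $|S\setminus\mathcal I^*|=yp$, define
$$\phi(S)=z+(1-z)\,a\min\{1,y\}.$$
All marginal gains are non-negative and non-increasing in $S$, and the optimum is 1. As $n\to\infty$, the start avoids $\mathcal I^*$ with probability tending to 1, and it then has value $a$. A $\rho$-Swap leads to the value $z+(1-z)^2a$ with $z\le\rho/p$, which is at most $a$. □

We have not determined the exact ratio of the Steepest rule, and the constant $c$ obtained in the Appendix is very small. We also do not know whether the error term in Theorem 2(a) can be dropped. Finally, it would be interesting to know whether some rule that makes only improving swaps attains $1-e^{-1}$ from a random start.

## Appendix. Proof of the guarantee for the Steepest rule

We prove Theorem 3(a). Let $\xi>0$ be a small absolute constant, put $c_0=\xi^3/10$, and let $p$ be large. We show that
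$$\Pr[\theta^L\le\tfrac12+c_0]\le e^{-\Omega(p)}.\tag{A.1}$$
This suffices. By Theorem 1 we always have $\theta^L\ge p/(2p-1)>1/2$, which handles both the exceptional runs and all bounded values of $p$.

Consider a run with $\theta^L\le\frac12+c_0$. We first derive two properties of its start, and then show that they are unlikely to hold together.

For the current solution $S$, let $D$ be the set of initial bases that have never been closed, and let $G=S\setminus D$. The *private weight* of $b\in S$ is $\theta(b\mid S\setminus\{b\})$. Define
$$\Gamma=\frac{p\,U(S)}{|\mathcal I^*\setminus S|}\ \ge\ U(S)\ \ge\ 1-\theta(S)\ \ge\ \tfrac12-c_0 .$$
Some closed optimal base adds at least $\Gamma/p$ to $S$. Hence, if no swap improves by more than $x/p$, then every base of $S$ has private weight at least $(\Gamma-x)/p$.

**The search slows down early.** Consider
$$X=\theta(G\mid D)-(\tfrac12-c_0)|G|/p,$$
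which is initially zero. A swap that closes a base of $G$ increases $X$. A swap that closes $b\in D$ opens a best replacement for $b$, which adds at least $\Gamma/p$ to $S\setminus\{b\}$. Such a swap increases $X$ by at least
$$(\tfrac12+c_0-\theta(S))/p\ge0.$$
In the final local maximum all private weights are at least $(\frac12-c_0)/p$. There $\theta(D)\ge(\frac12-c_0)|D|/p$, and so $X\le2c_0$.

We claim that at some moment $|G|\le\xi p$ and no swap improves by more than $\xi/p$. Suppose not, and let $m=\lfloor\xi p/2\rfloor$. Then the run contains at least $2m$ swaps that close a base of $D$, and each of the first $2m$ improves by more than $\xi/p$. Before each of the first $m$ of them, $\theta(S)\le\frac12+c_0-m\xi/p$. Thus $X$ ends at a value of at least $m^2\xi/p^2>2c_0$, a contradiction.

**Two properties of the start.** Fix such a moment. Every private weight is at least $(\Gamma-\xi)/p\ge(\frac12-2\xi)/p$. The private weights sum to at most $\theta(S)$, so $U(S)\le\Gamma\le\frac12+2\xi$. It follows that $S$ covers weight $\theta(S)-1+U(S)\le3\xi$ outside $\mathcal J^*$. Moreover, $|\mathcal I^*\setminus S|/p=U(S)/\Gamma\ge1-6\xi$. Therefore
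$$\text{the start contains at most }7\xi p\text{ optimal bases.}\tag{A.2}$$

Beginning with $W=\emptyset$, repeatedly add to $W$ a base $b\in D$ with $\theta(b\mid W)>1/p$, until none is left. Counting the private weights of $S\setminus W$ gives
$$\tfrac12+c_0\ge\theta(S)\ge\frac{|W|}p+\Bigl(1-\frac{|W|}p\Bigr)(\tfrac12-2\xi).$$
Thus $|W|\le6\xi p$, and $V=D\setminus W$ has at least $(1-7\xi)p$ elements.

For any base $b$ with $\theta(b\mid W)\le1/p$, let its *trace* be the set of points of $\mathcal J^*$ covered by $b$ but not by $W$. All other bases get the empty trace. The traces depend only on $W$, and each has weight at most $1/p$.

Let $Z$ be the weight of the points that lie in the trace of exactly one base of $V$. Every point of $\mathcal J^*$ that is private in $S$ to a base of $V$ is counted in $Z$. For small $\xi$, this gives
$$Z\ge(1-7\xi)(\tfrac12-2\xi)-3\xi\ge0.45.\tag{A.3}$$

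**These properties are unlikely.** If $p/n\ge8\xi$, the expected number of optimal bases in the start is at least $8\xi p$. By Hoeffding's inequality, (A.2) then has probability at most $e^{-2\xi^2p}$.

Now let $p/n<8\xi$. Fix in advance two disjoint sets of positions for $W$ and $V$, with $|V|\ge(1-7\xi)p$, and condition on the bases in $W$. Then $V$ is a uniform sample without replacement from the other $n'=n-|W|$ bases.

Consider a point that lies in the traces of $\ell\ge1$ of these bases, and put $x=(\ell-1)(|V|-1)/n'$. The probability that it lies in exactly one sampled trace is at most
$$\frac{|V|\ell}{n'}\,e^{-x}=\Bigl(\frac{|V|}{|V|-1}\,x+\frac{|V|}{n'}\Bigr)e^{-x}\le\frac{|V|}{e(|V|-1)}+8\xi\le0.4 .$$
Since $\mathcal J^*$ has weight 1, we get $\mathbb E[Z]\le0.4$.

Exchanging one sampled base changes $Z$ by at most $2/p$. Reveal the sample one base at a time. For any two outcomes of the next draw, the completed samples can be coupled so that they differ in at most one base. The Doob martingale of $Z$ thus has at most $p$ differences, each bounded by $2/p$. The Azuma–Hoeffding inequality gives
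$$\Pr[Z\ge0.45]\le\exp\Bigl(-\frac{0.05^2}{2p(2/p)^2}\Bigr)=e^{-p/3200}.$$

There are at most $\bigl(\sum_{l\le7\xi p}\binom pl\bigr)^2$ choices for the two sets of positions. For small $\xi$, this is at most $e^{p/6400}$. So the probability that (A.3) holds for some choice is at most $e^{-p/6400}$. This proves (A.1). □
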